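# Random Differential Privacy Is Pure Noise Plus Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random differential privacy lets the privacy guarantee fail on a $\gamma$-fraction of neighbouring databases. The sensitivity sampler of Rubinstein & Aldà (2017) spends this allowance on ignoring the upper tail of the sensitivity. We ask what the best use of $\gamma$ is. For sums of records in $\mathbb R^d$ over large databases, we determine the optimal Euclidean error of $(\epsilon,\gamma)$-random differential privacy for every finitely supported data distribution, up to a factor $O(\log^4 d)$ in error and a factor 8 in $\gamma$. The mechanism attaining it splits each record in two, adds purely private noise to one sum, and rounds the other with a public seed. As a consequence, any accuracy that $\gamma$ permits for all distributions on a domain is also available, up to the same logarithmic factor, under worst-case $(\epsilon,\delta)$-privacy with $\delta=\exp(-\epsilon^2/\gamma^2)$. For mechanisms that are given only a value and its Euclidean sensitivity, we find the optimal $(\epsilon,\delta,\gamma)$ error up to universal constants.

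## 1. Introduction

Pure differential privacy (Dwork et al., 2006) can be relaxed by forgiving unlikely responses, which gives the parameter $\delta$. It can also be relaxed by forgiving unlikely pairs of databases, which gives the parameter $\gamma$ of random differential privacy, or RDP (Hall et al., 2012). Rubinstein & Aldà (2017) made the second relaxation easy to use: estimate a $(1-\gamma)$-quantile of the target's sensitivity by sampling, and pass it to a standard mechanism. Their Remark 5 presents $\gamma$ and $\delta$ as alternatives. This leaves open how much accuracy $\gamma$ can buy when spent as well as possible, and what value of $\delta$ would buy the same.

Ignoring a tail is not the only way to spend $\gamma$. A mechanism can also round its answer, so that most neighbouring pairs receive identical responses. One might expect subtler combinations of noise and rounding to do better still, because the packing arguments that limit pure privacy break as soon as one pair along a path fails. We show that for linear statistics the plainest combination is nearly optimal.

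**Contributions.** We give: i) a formula for the optimal error of $(\epsilon,\gamma)$-RDP under each finitely supported distribution, tight up to logarithmic factors, and a mechanism attaining it (Theorem 8); ii) a conversion of $\gamma$ into $\delta=\exp(-\epsilon^2/\gamma^2)$ (Corollary 16); iii) a lower bound for all three parameters together (Theorem 17); and iv) the optimal error of any mechanism driven by a Euclidean sensitivity $\Delta$ (Corollary 18), which is of order
$$\Delta\sqrt d\,\min\left\{\frac{\sqrt d}{\epsilon},\ \frac{\sqrt{\log(\epsilon/\delta)}}{\epsilon},\ \frac1\gamma\right\}.$$

**Related Work.** Hall et al. (2012) and Rubinstein & Aldà (2017) construct RDP mechanisms. The lower bounds in the former concern ordinary differential privacy, and we know of no earlier characterisation of the error of RDP.

For linear statistics, near-optimal mechanisms are known under pure privacy (Hardt & Talwar, 2010; Bhaskara et al., 2012) and approximate privacy (Nikolov et al., 2013; Edmonds et al., 2020; Nikolov & Tang, 2023). We borrow three ideas from this line: averaging over databases, bounding sensitivity by the noise covariance, and recursing on half of the dimensions. Fingerprinting gives sharp dependence on $\delta$ for marginals and other workloads (Steinke & Ullman, 2016; Lyu & Talwar, 2024). These results do not settle our question. For $d$ marginals, charging $\gamma$ to $\delta$ cannot prove more than the Gaussian mechanism's error $O(d\sqrt{\log(1/\gamma)}/\epsilon)$, and the usual packing argument needs $\gamma=O(\epsilon/d)$. We show that the truth is $\Theta(\min\{d^{3/2}/\epsilon,\,d/\gamma\})$.

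Our rounding step is known. It is correlated sampling (Kleinberg & Tardos, 2002; Angel & Spinka, 2019), and is closely related to random partitions of Euclidean space (Charikar et al., 1998; Kindler et al., 2008) and to replicability (Bun et al., 2023). Rounding has also been used to save random bits under worst-case privacy (Canonne et al., 2025; Kalinin & Pagh, 2026). The main new ingredient here is the lower bound, one step of which uses a projection argument of Pisier (1980).

## 2. Background

Norms are Euclidean, $\mathbb B$ is the unit ball, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants, and $L=2+\log_2d$. The translate of a measure $\nu$ by $v$ is $\nu+v$. We write $\nu\approx_{\epsilon,\delta}\nu'$ if $\nu(S)\le e^\epsilon\nu'(S)+\delta$ and $\nu'(S)\le e^\epsilon\nu(S)+\delta$ for all measurable $S$.

**Definition 1.** A *seeded mechanism* is a family of randomised mechanisms $M_\omega$, each invariant under permutations of the records, with a public random seed $\omega$ independent of the data. It is *$(\epsilon,\delta,\gamma)$-RDP* with respect to $P$ if
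$$\Pr\nolimits_{\omega,D,D'}\big(M_\omega(D)\approx_{\epsilon,\delta}M_\omega(D')\big)\ge1-\gamma,$$
where $D\sim P^n$ and $D'$ is obtained by redrawing the last record. For $\delta=0$ we say $(\epsilon,\gamma)$-RDP.

**Remark 2.** Permutation invariance follows Hall et al. (2012). Without it, discarding the last record would meet the definition. The one-sided definition of Rubinstein & Aldà (2017) differs from ours by at most a factor 2 in $\gamma$. Their analysis places the sampler's draws in the outer probability, so those draws are a seed. By Markov's inequality, a seed can always be fixed at the cost of a factor 3 in $\gamma$ and in squared error.

**Example 3.** Let $P$ be uniform on $\{0,1\}^d$ and let $f(D)=\sum_iD_i$ be the vector of *marginals*. The sampled $\ell_1$ sensitivity concentrates near $d/2$, against a global sensitivity of $d$. The Laplace mechanism therefore has error of order $d^{3/2}/\epsilon$ with or without the sampler.

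The *Gaussian width* of a bounded set $S$ is $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$. It is translation invariant, additive over Minkowski sums, and not increased by orthogonal projection. A set of $N$ vectors of norm at most $r$ has width at most $r\sqrt{2\log N}$. We also use two standard inequalities:

- *Sudakov:* $S$ can be covered by $\exp(Cw(S)^2/r^2)$ balls of radius $r$.
- *Gaussian Poincaré:* $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.

## 3. Problem Statement

Let $P$ have finite support $A\subset\mathbb R^d$, and let $f(D)=\sum_{i=1}^nD_i$. This covers any $d$ linear queries, by identifying a record with its vector of answers. Define
$$\operatorname{err}(\epsilon,\delta,\gamma)=\inf_M\big(\mathbb E\|M_\omega(D)-f(D)\|^2\big)^{1/2},$$
where $D\sim P^n$ and $M$ ranges over all $(\epsilon,\delta,\gamma)$-RDP mechanisms. The mechanism may know $P$, inspect every record, and run for any length of time. We compare this error with a geometric quantity.

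**Definition 4.** $\Lambda(\epsilon,\gamma)$ is the infimum of the Frobenius norm $\|T^{-1}\|_F$ over positive definite matrices $T$ and maps $b:A\to\mathbb R^d$ such that
$$w\big(Tb(A)\big)\le\epsilon,\qquad \mathbb E_{x\sim P}\min\{1,\|T(x-b(x))\|\}\le\gamma .$$

After a change of coordinates, then, each record splits into a part from a set of small width and a remainder that is short on average. The truncation at 1 lets rare records have arbitrary remainders, which is the saving that the sampler exploits.

## 4. Seeded Sensitivity-Induced Privacy

We first extend the class of mechanisms that the sampler can drive.

**Definition 5.** A seeded randomised map $M_{\omega,\Delta}:\mathbb R^d\to\mathbb R^d$ is *sensitivity-induced $(\epsilon,\delta,\gamma)$-private* if $\|x-x'\|\le\Delta$ implies
$$\Pr\nolimits_\omega\big(M_{\omega,\Delta}(x)\approx_{\epsilon,\delta}M_{\omega,\Delta}(x')\big)\ge1-\gamma.$$
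Its error is $\sup_x(\mathbb E\|M_{\omega,\Delta}(x)-x\|^2)^{1/2}$.

The proof of Theorem 15 of Rubinstein & Aldà (2017) shows that their estimate satisfies $\|f(D)-f(D')\|\le\hat\Delta$ with probability at least $1-\gamma$. Running such a map with $\hat\Delta$ therefore gives $(\epsilon,\delta,2\gamma)$-RDP for any symmetric black-box target.

**Proposition 6 (Rounding).** For $\sigma>0$ there is a map $\operatorname{Round}_{\omega,\sigma}$, deterministic given $\omega$, such that $\operatorname{Round}_{\omega,\sigma}(x)\sim\mathcal N(x,\sigma^2I)$ and
$$\Pr\nolimits_\omega\big(\operatorname{Round}_{\omega,\sigma}(x)\ne\operatorname{Round}_{\omega,\sigma}(x')\big)\le\|x-x'\|/\sigma .$$

*Proof.* Let $\omega$ be a unit-rate Poisson process of points $(y,a,t)\in\mathbb R^d\times(0,\infty)^2$. Among the points with $a$ below the density of $\mathcal N(x,\sigma^2I)$ at $y$, take the one with least $t$ and return its $y$. This has the stated law. The Gaussians at $x$ and $x'$ have total variation distance $\eta\le\|x-x'\|/(\sigma\sqrt{2\pi})$. The first point lying under either density lies under both with probability $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

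The second building block is proved in Appendix A.

**Proposition 7 (Pure noise).** If $B\subset\mathbb R^d$ is finite and $w(B)\le\epsilon$, there is a mean-zero random vector $Z$ with $\operatorname{Cov}Z\preceq400\pi I$ and $Z+v\approx_{\epsilon,0}Z$ for all $v\in B-B$.

We also record a bound for Gaussian noise. If $\|v\|\le\kappa\le\epsilon\le1$, then
$$\mathcal N(v,I)\approx_{2\epsilon,\ \kappa\exp(-\epsilon^2/\kappa^2)}\mathcal N(0,I).\tag{1}$$
Indeed the privacy loss is distributed as $\|v\|^2/2+\|v\|g_1$, and $\delta$ is at most its expected excess over $2\epsilon$. That is at most $\mathbb E(\kappa g_1-3\epsilon/2)_+\le\kappa e^{-9\epsilon^2/(8\kappa^2)}$.

## 5. The Split-Then-Round Mechanism

Algorithm 1 applies one building block to each part of the records.

> **Algorithm 1** Split-Then-Round
>
> **Input:** database $D$; a pair $T,b$ as in Definition 4; seed $\omega$
> 1. Set $S_1=\sum_iTb(D_i)$ and $S_2=\sum_iT(D_i-b(D_i))$.
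> 2. Draw $Z$ privately from Proposition 7 with $B=Tb(A)$.
> 3. **respond** $T^{-1}\big(S_1+Z+\operatorname{Round}_{\omega,1}(S_2)\big)$

### 5.1. Practicalities

**Bias.** No record is clipped. Averaged over the seed, the error has mean zero and the same law on every database.

**Secrecy of the seed.** The RDP guarantee holds with $\omega$ published. If $\omega$ is kept secret, the rounding step is a Gaussian mechanism.

**Computation.** The pair $T,b$ depends only on $P$ and can be chosen offline. Our results concern accuracy, and we make no claim about running time.

## 6. Analysis

**Theorem 8.** Let $P$ have finite support $A\subset\mathbb R^d$, and let $0<\epsilon\le1$ and $0<\gamma<1$.

(a) For every $n$, Algorithm 1 gives $\operatorname{err}(\epsilon,0,2\gamma)\le36\,\Lambda(\epsilon,\gamma)$.

(b) If $n\ge|A|/\gamma^2$, then $\Lambda(\epsilon,4\gamma)\le CL^4\operatorname{err}(\epsilon,0,\gamma)$.

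For such $n$, Algorithm 1 at level $(\epsilon,8\gamma)$ is thus within a factor $O(L^4)$ of every $(\epsilon,\gamma)$-RDP mechanism.

*Proof of (a).* Suppose record $x$ is replaced by $x'$. The rounded value changes with probability at most $\min\{1,\|T(x-b(x))\|+\|T(x'-b(x'))\|\}$, whose mean is at most $2\gamma$. When it does not change, Proposition 7 gives $\epsilon$-privacy for the pair. The squared error is at most $(400\pi+1)\|T^{-1}\|_F^2\le36^2\|T^{-1}\|_F^2$. ∎

The proof of (b) has three steps. We reduce a mechanism to a random noise law, split the shifts that this law hides at a single scale, and then iterate over scales and dimensions.

**From Mechanisms to Random Measures.** For a random probability measure $\mu$ on a Euclidean space, its *second moment* is $\mathbb E\int\|y\|^2d\mu(y)$.

**Definition 9.** A vector $v$ is *$(\tau,\delta,\theta)$-hidden* by $\mu$ if there is a coupling $(\mu_0,\mu_1)$ of two copies of $\mu$ under which $\mu_0+v\approx_{\tau,\delta}\mu_1$ with probability at least $1-\theta$. We call this the *good event*.

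**Lemma 10.**

(i) Being hidden is preserved by negating $v$, and by applying a linear map to both $v$ and $\mu$.

(ii) If $v_i$ is $(\tau,\delta,\theta_i)$-hidden for $i\le N$, then $\sum_iv_i$ is $(N\tau,Ne^{N\tau}\delta,\sum_i\theta_i)$-hidden.

(iii) If $v$ is $(4,\frac12,\frac12)$-hidden, then $v\in22V^{1/2}\mathbb B$, where $V=\mathbb E\int yy^\top d\mu$.

*Proof.* For (i), swap the two copies, or post-process. For (ii), glue the couplings into a Markov chain $\mu_0,\dots,\mu_N$ and apply group privacy when all $N$ good events occur.

For (iii), on the good event the measure $\min\{\mu_0+v,\,e^4\mu_1\}$ has mass at least $\frac12$. For any vector $a$, integrating $\langle a,v\rangle^2\le2\langle a,y\rangle^2+2\langle a,y-v\rangle^2$ against it gives
$$\tfrac12\langle a,v\rangle^2\le2e^4\int\langle a,y\rangle^2d\mu_1+2\int\langle a,y\rangle^2d\mu_0 .$$
Taking expectations over the good event, $\langle a,v\rangle^2\le8(e^4+1)a^\top Va\le22^2a^\top Va$. ∎

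**Lemma 11.** Suppose $n\ge|A|/\gamma^2$ and some $(\epsilon,\delta,\gamma)$-RDP mechanism has error at most $R$. Then there are a random measure $\mu$ of second moment at most $R^2$ and a symmetric function $\theta\ge0$ with $\mathbb E_{x,x'\sim P}\,\theta(x,x')\le2\gamma$, such that $x-x'$ is $(\epsilon,\delta,\theta(x,x'))$-hidden for all $x,x'\in A$.

For Example 3 and a mechanism that sees only $f(D)$, it suffices that $n\ge2d/\gamma^2$.

*Proof.* Let $\mu$ be the conditional law of $M_\omega(D)-f(D)$ given $(\omega,D)$. Let $\mu^x$ be the same measure with the last record set to $x$. The pair of databases with last records $x,x'$ is private exactly when $\mu^x+(x-x')\approx_{\epsilon,\delta}\mu^{x'}$. Let $\theta_0(x,x')$ be the probability that this fails, so that $\mathbb E\theta_0\le\gamma$.

Let $\eta_x$ be the total variation distance between the laws of the random measures $\mu^x$ and $\mu$. Maximal couplings replace $\mu^x,\mu^{x'}$ by exact copies of $\mu$, so we may take $\theta(x,x')=\theta_0(x,x')+\eta_x+\eta_{x'}$. It remains to show $\mathbb E\eta_x\le\gamma/2$.

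The measure $\mu$ depends on $D$ only through its histogram $H$. Setting the last record to $x$ multiplies the law of $H$ by $H_x/(nP(x))$, which has variance at most $1/(nP(x))$. Hence
$$\mathbb E\eta_x\le\tfrac12\sum_x\sqrt{P(x)/n}\le\tfrac12\sqrt{|A|/n}\le\gamma/2 .$$
In the second case $\mu$ depends on $D$ only through $d$ independent binomial counts. The likelihood ratio then has second moment $(1+1/n)^d\le1+2d/n$, so $\eta_x\le\frac12\sqrt{2d/n}\le\gamma/2$. ∎

**Splitting at One Scale.** For a probability measure $\nu$ with finite second moment, define
$$F_\nu(z)=\log\int\exp\big(\langle z,y\rangle-\|y\|^2\big)\,d\nu(y),\qquad \bar F_\nu=\mathbb EF_\nu(g).$$
If $\nu\approx_{\tau,0}\nu'$, then $|F_\nu-F_{\nu'}|\le\tau$ everywhere. Expanding the square gives
$$F_{\nu+u}(z)=\langle z,u\rangle-\|u\|^2+F_\nu(z-2u).\tag{2}$$
This potential can be as large in magnitude as the second moment of $\nu$, but it fluctuates only by the square root of that moment. This is what limits the benefit of a failed pair.

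**Lemma 12.** If $\int\|y\|^2d\nu=s^2$, then $-s^2\le\bar F_\nu\le0$ and $\operatorname{Var}F_\nu(g)\le2s^2$.

*Proof.* Both bounds on $\bar F_\nu$ follow from Jensen's inequality. Let $\nu_z$ be the probability measure proportional to $e^{\langle z,y\rangle-\|y\|^2}d\nu$. Its mean is $\nabla F_\nu(z)$, so
$$\tfrac12\|\nabla F_\nu(z)\|^2\le\log\int e^{\|y\|^2/2}d\nu_z=\log\int e^{\langle z,y\rangle-\|y\|^2/2}d\nu-F_\nu(z).$$
At $z=g$ the last integral has mean 1, so its logarithm has mean at most 0. Thus $\mathbb E\|\nabla F_\nu(g)\|^2\le2s^2$, and the Poincaré inequality applies. ∎

**Lemma 13.** Let $U\subset\mathbb B$ be finite and $\tau\ge1$. Suppose each $u\in U$ is $(\tau,0,\frac12)$-hidden by a random measure $\mu$ of second moment at most $\rho^2$. Then $U\subset S+\Sigma^{1/2}\mathbb B$ for a finite set $S$ and a matrix $\Sigma\succeq0$ with
$$w(S)\le C\tau\log(2+\rho),\qquad\operatorname{tr}\Sigma\le C\rho^2 .$$

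*Proof.* Let $g'$ be an independent copy of $g$ and put $z=(g+g')/\sqrt2$. Replacing $z$ by $z-2u$ amounts to reweighting $g'$ by
$$q_u(g')=\exp\big(-2\sqrt2\langle u,g'\rangle-4\|u\|^2\big),\qquad\mathbb Eq_u^2=e^{8\|u\|^2}\le e^8.\tag{3}$$
Let $\mathcal H$ be the $L^2$ space of an independent pair $(\mu,g')$. Define an $\mathcal H$-valued function of $g$ by
$$\Phi(g)(\nu,g')=F_\nu\big((g+g')/\sqrt2\big)-\bar F_\nu .$$
This function does not depend on $u$, and Lemma 12 gives $\mathbb E\|\Phi(g)\|_{\mathcal H}^2\le2\rho^2$.

Fix $u$, with its coupling and good event $G$. On $G$, identity (2) gives
$$\big|\langle z,u\rangle-\|u\|^2+F_{\mu_0}(z-2u)-F_{\mu_1}(z)\big|\le\tau\quad\text{for every }z .$$
Average over $g'$, and over the coupling conditioned on $G$. For almost every $g$ we obtain
$$\big|\langle g,u\rangle/\sqrt2+c_u-\langle\xi_u,\Phi(g)\rangle_{\mathcal H}\big|\le\tau,\tag{4}$$
where $c_u=-\|u\|^2+\mathbb E[\bar F_{\mu_0}-\bar F_{\mu_1}\mid G]$ and
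$$\xi_u(\nu,g')=\frac{\Pr(G\mid\mu_1=\nu)-\Pr(G\mid\mu_0=\nu)\,q_u(g')}{\Pr(G)} .$$
By (3), $\|\xi_u\|_{\mathcal H}\le2(1+e^4)\le112$.

We extract the linear part of (4) by Pisier's argument. Let $p=\lceil\log_2(2+\rho)\rceil$. Bernstein's inequality gives $|\phi'(0)|\le2p\max_{[-1/2,1/2]}|\phi|$ for polynomials $\phi$ of degree at most $p$. By the Hahn–Banach theorem there is a signed measure $\zeta$ on $[-\frac12,\frac12]$, of total variation at most $2p$, with $\int\phi\,d\zeta=\phi'(0)$ for all these polynomials. Its moments satisfy $\lambda_1=1$, $\lambda_j=0$ for the other $j\le p$, and $|\lambda_j|\le p2^{-p}$ for $j>p$. The operator
$$(Q\psi)(g)=\int\mathbb E_{g'}\,\psi\big(sg+\sqrt{1-s^2}\,g'\big)\,d\zeta(s)$$
has norm at most $2p$ on $L^\infty$, and it multiplies the Hermite component of degree $j$ by $\lambda_j$.

Write $\Phi=\sum_j\Phi_j$ for the Hermite decomposition. Then $\Phi_1(g)=\Gamma g$ for a linear map $\Gamma$ into $\mathcal H$ with $\operatorname{tr}\Gamma^*\Gamma\le2\rho^2$. The tail $\Psi=\sum_{j>p}\lambda_j\Phi_j$ has $\mathbb E\|\Psi(g)\|_{\mathcal H}\le\sqrt2\rho\,p2^{-p}\le\sqrt2p$. Applying $Q$ to the function in (4) removes the constant and gives
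$$\big|\langle g,\,u/\sqrt2-\Gamma^*\xi_u\rangle\big|\le2p\tau+112\|\Psi(g)\|_{\mathcal H}.$$
The right side does not depend on $u$. Hence $S=\{u-\sqrt2\,\Gamma^*\xi_u:u\in U\}$ has width at most $Cp\tau$. Finally, $\sqrt2\,\Gamma^*\xi_u\in\Sigma^{1/2}\mathbb B$ for $\Sigma=2\cdot112^2\,\Gamma^*\Gamma$. ∎

**Iterating.** Applied to differences within a cluster of records, Lemma 13 lets us halve the cluster's diameter at the cost of a few dimensions. A record takes part for about $\log_2(\epsilon/\theta)$ rounds, where $\theta$ is its failure probability.

**Lemma 14.** Let $X$ be a finite subset of a Euclidean space of dimension $k\le d$, and let $0<\epsilon\le1$. Suppose each $x\in X$ is $(\epsilon,0,\theta_x)$-hidden by $\mu$, where $\epsilon/(2\sqrt d)\le\theta_x\le\frac12$ and $\mu$ has second moment at most $R^2>0$. Then there are a subspace $E$ of dimension at least $k/2$, with orthogonal projection $\Pi$, and a map $b:X\to E$ such that
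$$w(b(X))\le CL^{5/2}\epsilon R/\sqrt k,\qquad\|\Pi x-b(x)\|\le CL^{1/2}\theta_xR/\sqrt k .$$

*Proof.* Put $N=\lceil1/\epsilon\rceil$, so that $1\le N\epsilon\le2$. Put $h=C_0R\sqrt{L/k}$ for a large constant $C_0\ge44$. Let $X_s=\{x:2^sN\theta_x\le\frac14\}$. These sets decrease, and $X_J$ is empty for $J=\lceil\frac12\log_2d\rceil\le L$.

For $s\le J$ we construct decreasing subspaces $E_s$, with projections $\Pi_s$, and nested partitions $\mathcal P_s$ of $X_s$ such that:

- $\dim E_s\ge3k/4-sk/(4L)$;
- each cell of $\mathcal P_s$ has diameter at most $2^{-s}h/N$ after applying $\Pi_s$;
- $|\mathcal P_s|\le\exp(C4^sL^2)$.

*Start.* Let $E_0$ be spanned by the eigenvectors of $V$ with eigenvalue at most $4R^2/k$. Since $\operatorname{tr}V\le R^2$, its dimension is at least $3k/4$. With $N_x=\min\{2N,\lfloor1/(2\theta_x)\rfloor\}$, the vector $N_xx$ is $(4,0,\frac12)$-hidden. Lemma 10(iii) gives $\|\Pi_0x\|\le h/N_x$. This is $h/(2N)$ for $x\in X_0$, and at most $4\theta_xh$ otherwise. Take $\mathcal P_0=\{X_0\}$.

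*Step.* Let $U$ consist of the vectors $2^sN\,\Pi_s(x-x')/h$ with $x,x'$ in a common cell of $\mathcal P_s$. They lie in $\mathbb B$. By Lemma 10 they are $(2^{s+2},0,\frac12)$-hidden by the image of $\mu$ under $\Pi_s/h$, whose second moment is at most $k/(C_0^2L)$. Lemma 13, applied in $E_s$, gives $U\subset S+\Sigma^{1/2}\mathbb B$ with $w(S)\le C2^sL$ and $\operatorname{tr}\Sigma\le Ck/(C_0^2L)$.

For $C_0$ large, at most $k/(4L)$ eigenvalues of $\Sigma$ exceed $1/64$. Let the other eigenvectors span $E_{s+1}$. Sudakov's inequality covers $S$ by $\exp(C4^sL^2)$ balls of radius $\frac18$, so equally many balls of radius $\frac14$ cover $\Pi_{s+1}U$. In each cell fix a point $x'$, and classify $x$ by the first ball containing $2^sN\,\Pi_{s+1}(x-x')/h$. Restricting to $X_{s+1}$ gives $\mathcal P_{s+1}$ with the required properties.

*Chaining.* Take $E=E_J$. Fix a representative in every cell. Let $r_s(x)$ be that of the cell of $x$ in $\mathcal P_s$, and put $r_{-1}=0$. Define $b(x)=\Pi r_s(x)$ for the last $s$ with $x\in X_s$, and $b(x)=0$ if $x\notin X_0$. For that last $s$ we have $2^{-s}/N<8\theta_x$. In both cases, therefore, $\|\Pi x-b(x)\|\le8\theta_xh$.

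The point $b(x)$ is the sum of the increments $\Pi(r_s(x)-r_{s-1}(x))$, taken to be zero when $x\notin X_s$. The increment at level $s$ has norm at most $2^{1-s}h/N$ and takes at most $1+|\mathcal P_s|$ values. Each level thus contributes at most $CLh/N$ to the width, so $w(b(X))\le CL^2\epsilon h$. ∎

**Proposition 15.** Let $x_0\in A$ and $0<\epsilon\le1$. Suppose that for each $x\in A$, the vector $x-x_0$ is $(\epsilon,0,\theta(x))$-hidden by one random measure of second moment at most $R^2>0$. Then there are $T\succ0$ and $b:A\to\mathbb R^d$ with
$$\|T^{-1}\|_F\le CL^4R,\qquad w(Tb(A))\le\epsilon,\qquad\|T(x-b(x))\|\le\theta(x)\ \text{ whenever }\theta(x)\le\tfrac12 .$$

*Proof.* We may translate so that $x_0=0$, and take $\theta(0)=0$. Let $X=\{x:\theta(x)\le\frac12\}$ and $\theta_x=\max\{\theta(x),\epsilon/(2\sqrt d)\}$.

Apply Lemma 14, project $X$ and $\mu$ onto $E^\perp$, and repeat. (If several records have the same projection, use their least $\theta_x$.) This splits $\mathbb R^d$ into $m\le L$ orthogonal subspaces $E^{(i)}$ with maps $b_i$, where $E^{(i)}$ was found in a space of dimension $k_i$. Let $b=\sum_ib_i$, and let $T_0$ multiply $E^{(i)}$ by $\sqrt{mk_i}$. Then $\|T_0^{-1}\|_F\le1$, and summing over $i$ gives
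$$w(T_0b(X))\le CL^4\epsilon R,\qquad\|T_0(x-b(x))\|\le CL^2\theta_xR .$$

Whenever $\theta(x)<\theta_x$, redefine $b(x)=x$. This moves $T_0b(x)$ by at most $CL^2\epsilon R/\sqrt d$, so it raises the width by at most $CL^2\epsilon R$. Now $b(0)=0$, so setting $b=0$ outside $X$ leaves the width unchanged. Take $T=T_0/(C'L^4R)$ with $C'$ large. ∎

*Proof of Theorem 8(b).* Take any $R>\operatorname{err}(\epsilon,0,\gamma)$ and apply Lemma 11. Choose $x_0$ so that $\theta(x)=\theta(x,x_0)$ has mean at most $2\gamma$. The pair from Proposition 15 satisfies $\min\{1,\|T(x-b(x))\|\}\le2\theta(x)$ for every $x$. Hence $\Lambda(\epsilon,4\gamma)\le CL^4R$. ∎

**Exchanging $\gamma$ for $\delta$.** If RDP is accurate under every distribution on a domain, the split can be made uniform over records. Keeping the seed secret then gives a worst-case guarantee. The proof is in Appendix B.

**Corollary 16.** Let $A\subset\mathbb R^d$ be finite, $\epsilon\le1$, $0<\gamma\le\min\{\epsilon,\frac1{10}\}$ and $n\ge|A|/\gamma^2$. Suppose that for every distribution on $A$, some $(\epsilon,\gamma)$-RDP mechanism has error at most $R>0$. Then some additive-noise mechanism is $(\epsilon,\gamma e^{-\epsilon^2/\gamma^2})$-differentially private on $A^n$ and has error at most $CL^4R$.

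The potential $F_\nu$ also gives a bound that allows $\delta>0$ and loses no logarithms. It is proved in Appendix C.

**Theorem 17.** Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/500$ and $0<\gamma\le\frac18$. Let $\Delta>0$ be the diameter of $A$, and let $w_P=\min\{w(X):X\subset A,\ P(X)\ge\frac12\}$. Under either hypothesis on $n$ in Lemma 11, an $(\epsilon,\delta,\gamma)$-RDP mechanism has error at least
$$c\,w_P\min\left\{\frac{w_P}{\epsilon\Delta},\ \frac{\sqrt{\log(\epsilon/\delta)}}{\epsilon},\ \frac1\gamma\right\}.$$

## 7. Examples

### 7.1. The Best Mechanism for the Sampler

Table 1 lists three sensitivity-induced mechanisms. Its second row follows from (1), and its third from Proposition 6.

*Table 1. Operating points for Euclidean sensitivity $\Delta$.*

| Mechanism | Guarantee | Error |
|---|---|---|
| Noise with density $\propto e^{-\epsilon\lVert y\rVert/\Delta}$ | $(\epsilon,0,0)$ | $\Delta\sqrt{d(d+1)}/\epsilon$ |
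| Gaussian noise | $(\epsilon,\delta,0)$ | $2\Delta\sqrt{d\log(\epsilon/\delta)}/\epsilon$ |
| Rounding with $\sigma=\Delta/\gamma$ | $(0,0,\gamma)$ | $\Delta\sqrt d/\gamma$ |

**Corollary 18.** For $d\ge2$ and parameters as in Theorem 17, the best row of Table 1 is optimal up to a universal constant among:

(i) all sensitivity-induced $(\epsilon,\delta,\gamma)$-private mechanisms;

(ii) all $(\epsilon,\delta,\gamma)$-RDP mechanisms for Example 3, where $\Delta=\sqrt d$, if $n\ge2^d/\gamma^2$;

(iii) those mechanisms in (ii) that see only $f(D)$, already if $n\ge2d/\gamma^2$.

*Proof.* By the Sauer–Shelah lemma, any half of $\{0,1\}^d$ projects onto a full cube on some $\lfloor d/2\rfloor$ coordinates. Thus $w_P\ge\lfloor d/2\rfloor/\sqrt{2\pi}$, and Theorem 17 gives (ii) and (iii). For (i), apply the mechanism to the marginals scaled by $\Delta/\sqrt d$. ∎

The optimal $(\epsilon,\gamma)$ error for marginals is therefore $\Theta(\min\{d^{3/2}/\epsilon,\,d/\gamma\})$. For $\gamma\le\epsilon/\sqrt d$, the relaxation gains only a constant factor. For larger $\gamma$, rounding improves on the sampled Laplace mechanism by a factor of order $\gamma\sqrt d/\epsilon$. The last two rows of the table meet when $\log(\epsilon/\delta)$ is of order $\epsilon^2/\gamma^2$, so the power of $\epsilon/\gamma$ in Corollary 16 cannot be raised.

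### 7.2. When Splitting Is Needed

Let $P$ put half its mass uniformly on the basis vectors $e_1,\dots,e_d$ and half uniformly on $d^{-3/4}\{0,1\}^d$. Take $\epsilon=1$ and $\gamma=d^{-1/4}$, with $d$ and $n$ large. Let $b$ fix the basis vectors and send the cube to 0, and let $T=cI/\sqrt{d\log d}$. Algorithm 1 then has error $O(\sqrt{d\log d})$.

Neither budget suffices alone. Pure privacy has worst-case error $\Omega(d^{3/4})$ on the scaled cube, by Corollary 18. For $\epsilon=\delta=0$, Lemma 11 and Markov's inequality give a point $x_0$ such that $e_i-x_0$ is $(0,0,8\gamma)$-hidden for at least half the indices $i$. Lemma 10 then gives $V_{ii}\ge c/\gamma^2$ for all but at most one of these. The error is again $\Omega(\sqrt d/\gamma)=\Omega(d^{3/4})$.

## 8. Conclusion

For linear statistics under Euclidean error, the allowance $\gamma$ of pure random differential privacy is best spent, up to logarithmic factors, on rounding whatever pure noise cannot cheaply hide. For users of the sensitivity sampler with a Euclidean norm, adding rounding to the standard noise mechanisms leaves only constant factors to gain.

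The lower bound for unrestricted mechanisms needs a database larger than the support of $P$, and we do not characterise smaller databases. It also remains open whether the factor $L^4$ can be removed with a better choice of pure noise, and whether Theorem 8 extends to $\delta>0$ or to other error norms.

## References

Angel, O. and Spinka, Y. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Canonne, C., Su, F., and Vadhan, S. The randomness complexity of differential privacy. *ITCS*, 2025.

Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

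Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Hall, R., Rinaldo, A., and Wasserman, L. Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2), 2012.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Hensley, D. Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proceedings of the AMS*, 79, 1980.

Kalinin, N. P. and Pagh, R. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.

Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49(5), 2002.

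Lyu, X. and Talwar, K. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

Pisier, G. Sur les espaces de Banach $K$-convexes. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980.

Rubinstein, B. I. P. and Aldà, F. Pain-free random differential privacy with sensitivity sampling. *ICML*, 2017.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

Vitale, R. A. The Wills functional and Gaussian processes. *Annals of Probability*, 24(4), 1996.

## A. Proof of Proposition 7

We use two published facts. First, for compact convex $K$, McMullen's bound on the Wills functional (see Vitale, 1996) states that
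$$(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,K)^2/2}dy=\mathbb E\exp\max_{v\in K}\big(\langle g,v\rangle-\tfrac12\|v\|^2\big)\le e^{w(K)} .$$
Second, an even log-concave density $p$ on the line has variance at most $1/(2p(0)^2)$ (Hensley, 1980).

Let $K=\operatorname{conv}(B-B)/(2\epsilon)$, so that $w(K)\le1$. Define
$$\phi(y)=\min_{s\ge0}\big\{\tfrac12\operatorname{dist}(y,sK)^2+2s\big\}.$$
This function is even, convex, and at most $\|y\|^2/2$. It changes by at most $2\alpha$ under a shift in $\alpha K$. Grouping $s$ into the intervals $[j-1,j]$ gives
$$(2\pi)^{-d/2}\int e^{-\phi}\le\sum_{j\ge1}e^{-2(j-1)}e^{j}<5 .$$

Let $Y$ have density proportional to $e^{-\phi}$. This density is at least one fifth of the standard Gaussian density. Its marginal in any unit direction is even and log-concave with $p(0)\ge1/(5\sqrt{2\pi})$, so $\operatorname{Cov}Y\preceq25\pi I$. Take $Z=4Y$. A shift of $Z$ by $v\in B-B$ is a shift of $Y$ in $(\epsilon/2)K$, so it changes the log-density by at most $\epsilon$. ∎

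## B. Proof of Corollary 16

Fix $x_0\in A$. Let $\Theta$ be the set of vectors $(\theta_x)_{x\ne x_0}$ for which a single random measure of second moment at most $R^2$ makes every $x-x_0$ $(\epsilon,0,\theta_x)$-hidden. Choosing at random between two such measures, together with their couplings, shows that $\Theta$ is convex.

For a distribution $\pi$ on $A\setminus\{x_0\}$, apply Lemma 11 to the equal mixture of $\pi$ and the point mass at $x_0$. Set $\theta_x=\theta(x,x_0)$ on the support of $\pi$ and $\theta_x=1$ elsewhere. This gives a point of $\Theta$ with $\sum_x\pi(x)\theta_x\le4\gamma$.

It follows that $\Theta$ meets $\{\theta:\theta_x<5\gamma\text{ for all }x\}$. Otherwise a separating hyperplane would give a $\pi$ with $\sum_x\pi(x)\theta_x\ge5\gamma$ throughout $\Theta$.

Proposition 15 now gives $T,b$ with $\|T^{-1}\|_F\le CL^4R$, $w(Tb(A))\le\epsilon$, and $\|T(x-b(x))\|\le5\gamma$ for all $x$. Run Algorithm 1 with $T/30$, with Proposition 7 at level $\epsilon/3$, and with a secret seed. Then $S_1+Z$ is $\epsilon/3$-private. The rounded value is an independent $\mathcal N(S_2,I)$ vector, and $S_2$ has sensitivity at most $\gamma/3$. By (1) it is $(2\epsilon/3,\gamma e^{-\epsilon^2/\gamma^2})$-private. Composition gives the privacy claim, and the error is at most $36\cdot30\,\|T^{-1}\|_F$. ∎

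## C. Proof of Theorem 17

**Lemma 19.** There is a universal $C_1\ge1$ with the following property. Let $U\subset\mathbb B$ be finite, $\rho\ge1$, and $\delta\le e^{-C_1\rho^2}$. If each $u\in U$ is $(\tau,\delta,\frac12)$-hidden by a random measure $\mu$ of second moment at most $\rho^2$, then $w(U)\le C_1(\tau+\rho)$.

*Proof.* Let $\kappa$ be a large constant. Call a pair $(\nu,x)$ *regular* if
$$\bar F_\nu\ge-\kappa\rho^2,\qquad|F_\nu(x)-\bar F_\nu|\le\kappa\rho,\qquad\int e^{2\langle x,y\rangle-2\|y\|^2}d\nu(y)\le\kappa .$$
The last integral has mean 1 at $x=g$. By Lemma 12 and the inequalities of Markov and Chebyshev, an independent pair $(\mu,g)$ is irregular with probability at most $4/\kappa$.

We claim that if $\|u\|\le1$, $\nu+u\approx_{\tau,\delta}\nu'$, and both $(\nu,x-2u)$ and $(\nu',x)$ are regular, then
$$\langle x,u\rangle\le\bar F_{\nu'}-\bar F_\nu+\tau+2\kappa\rho+2.\tag{5}$$
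To see this, put $\psi(y)=e^{\langle x-2u,y\rangle-\|y\|^2}$ and $\lambda=e^{C_1\rho^2/2}$. Use $\psi\le\min\{\psi,\lambda\}+\psi^2/\lambda$, and apply privacy to the bounded term. This gives
$$e^{F_\nu(x-2u)}\le e^\tau\int\psi(y-u)\,d\nu'(y)+\delta\lambda+\frac\kappa\lambda\le e^{\tau-\langle x,u\rangle+\|u\|^2+F_{\nu'}(x)}+\frac{\kappa+1}\lambda .$$
The left side is at least $e^{-2\kappa\rho^2}$. For $C_1$ large in terms of $\kappa$, the last term is at most half of this. Taking logarithms and using regularity gives (5).

Now let $z=(g+g')/\sqrt2$, and let $u\in U$ maximise $\langle g,u\rangle$. Given $(g,g')$, draw $(\mu_0,\mu_1)$ from the coupling for $u$. Each $\mu_i$ separately is independent of $(g,g')$, because its conditional law is always that of $\mu$. By (3), applied conditionally on $g$, and the Cauchy–Schwarz inequality, each of the pairs
$$(\mu_0,z-2u),\qquad(\mu_1,z),\qquad(\mu_1,-z+2u),\qquad(\mu_0,-z)$$
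is irregular with probability at most $2e^4/\sqrt\kappa$. Moreover $\langle z,u\rangle$ has mean $w(U)/\sqrt2$, and variance at most 1 by the Poincaré inequality.

For $\kappa$ large there is therefore an outcome in the good event with all four pairs regular and $\langle z,u\rangle\ge w(U)/\sqrt2-\kappa$. Apply (5) with $(\nu,\nu',u,x)$ equal to $(\mu_0,\mu_1,u,z)$ and then to $(\mu_1,\mu_0,-u,-z)$. On adding, the terms $\bar F$ cancel and $\langle z,u\rangle\le\tau+2\kappa\rho+2$. Enlarging $C_1$ if necessary proves the lemma. ∎

*Proof of Theorem 17.* Let the mechanism have error $R$. By Lemma 11 and Markov's inequality, there are $x_0\in A$ and $X\subset A$ with $P(X)\ge\frac12$ such that $x-x_0$ is $(\epsilon,\delta,4\gamma)$-hidden for each $x\in X$. For every integer $N\ge1$, the vectors of $N(X-x_0)$ are then $(N\epsilon,Ne^{N\epsilon}\delta,4N\gamma)$-hidden.

Put $w=w(X)\ge w_P$ and $t=\min\{w/\Delta,\sqrt{\log(\epsilon/\delta)}\}$. It suffices to show $R\ge cw\min\{t/\epsilon,1/\gamma\}$.

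If $t<3C_1$, take $N=\lfloor\min\{4/\epsilon,1/(8\gamma)\}\rfloor\ge1$. Since $4e^4\delta/\epsilon\le\frac12$, Lemma 10(iii) gives $Nw\le22\sqrt{\operatorname{tr}V}\le22R$, as required.

Otherwise put
$$\rho=\frac t{3C_1}\ge1,\qquad N=\Big\lfloor\min\Big\{\frac\rho\epsilon,\frac1{8\gamma}\Big\}\Big\rfloor\ge1,\qquad h=\frac{Nw}t,\qquad U=\frac{N(X-x_0)}h .$$
The vectors of $U$ have norm at most $t\Delta/w\le1$. They are $(\rho,\delta',\frac12)$-hidden by $\mu$ scaled by $1/h$, where
$$\delta'\le\rho e^\rho\delta/\epsilon\le e^{2\rho-t^2}\le e^{-C_1\rho^2}.$$
But $w(U)=t>2C_1\rho$. By Lemma 19 the scaled measure must have second moment above $\rho^2$. Hence $R>\rho h=Nw/(3C_1)$, which completes the proof. ∎
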